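# Lexicographic convexity and the existence of optimal solutions for vector valued cost functions

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $X$ and $Y$ be Euclidean spaces of positive dimension. Let $X$ be ordered by a closed convex cone $C$ which has interior points and contains no line. We write $x\le x'$ if $x'-x\in C$, and $x\ll x'$ if $x'-x\in\operatorname{int}C$. Our subject is the cost function

$$I(y)=\int_0^1\big[g(\dot y(t))+V(t,y(t))\big]\,dt, \tag{0.1}$$

where $g:Y\to X$ is continuous and $V$ is a *potential*. By this we mean an $X$-valued map which is measurable in $t$, continuous in $y$, and bounded in norm by an integrable function of $t$.

A *trajectory* is an absolutely continuous $y$ for which $g(\dot y)$ is integrable. It is *optimal* in a class $\Omega$ if no $z\in\Omega$ has $I(z)\le I(y)$ and $I(z)\ne I(y)$. It is *weakly optimal* if no $z\in\Omega$ has $I(z)\ll I(y)$.

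Olech [12] proved existence theorems for control problems with a vector valued cost. For (0.1) his hypotheses say that $\lambda g$ is convex for every linear functional $\lambda$ which is nonnegative on $C$, and superlinear for every $\lambda$ which is positive on $C\setminus\{0\}$. Further sufficient conditions are due to Cesari and Suryanarayana [6] and Avgerinos and Papageorgiou [1], for costs in Banach spaces, and to Visetti and Heyde [13], for a set valued notion of solution. Since a minimal point is much less than an absolute minimum, it is natural to ask how much of such hypotheses is needed.

*For which $g$ does an optimal trajectory exist whatever the potential may be?*

Given linear functionals $\lambda_1,\dots,\lambda_p$ on $X$, write $x\preceq x'$ if the numbers $\lambda_i(x'-x)$ all vanish or the first nonzero one is positive. This total preorder is a *refinement* of the given order if $0\preceq c$ and $c\not\preceq0$ for each $c\in C\setminus\{0\}$.

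We prove (Theorem 2) that the problem (0.1) with $y(0)=y(1)=0$ has an optimal solution for every potential **if and only if** $g$ is convex with respect to some refinement whose first functional $\lambda=\lambda_1$ satisfies

$$\lambda g(u)/|u|\to+\infty\quad\text{and}\quad\|g(u)\|=O(\lambda g(u))\qquad\text{as }|u|\to\infty. \tag{0.2}$$

Only continuity of $g$ is assumed. Thus minimal points can exist for all potentials in just one way: one total preorder, independent of the potential, always has an absolute minimum.

The second half of (0.2) has no scalar counterpart, and it has an unexpected consequence. With the componentwise order in the plane, $g(u)=(u^4,(u^2-1)^2)$ admits optimal solutions for all potentials. After the convex, coercive term $u^6$ is added to the second component, there is a potential for which not even a weakly optimal solution exists.

The closest converse result we know is scalar. Ball and Murat [3] showed, even for multiple integrals, that (quasi)convexity is necessary for existence under all lower order terms. As in Bolza's example, one penalizes the distance from an affine function and then oscillates about it. For vector costs this fails, because an oscillation which lowers one criterion may raise another. We must prescribe many slopes at once, and do so for every optimal trajectory, with no lower bound on $g$ at our disposal. The lemma of Section 1 accomplishes this. Potentials acting on infinitely many scales were used by Gratwick and Preiss [8] to produce singular minimizers.

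The sufficiency is closer to known ideas. Lexicographic orders were used in control theory by Olech [11], and more recently in [4]. The fact that one strictly convex criterion suppresses oscillations is familiar from [14]. Our use of Komlós' theorem follows Balder [2].

Section 2 proves sufficiency for general control systems. Section 3 proves necessity, which we claim only for costs of the form (0.1).

## 1. The principal lemma

Fix $e\in\operatorname{int}C$ and norm $X$ by $\|x\|=\min\{s\ge0:-se\le x\le se\}$. Put

$$\psi(s)=\frac{\sqrt s}{1+\sqrt s},\qquad H(u,\kappa)=21+2\max\{\|g(v)\|:|v-u|\le500\kappa\}. \tag{1.1}$$

We may work on any interval $[0,T]$, since passing to $y(Tt)/T$ and $V(Tt,Ty)$ merely divides all costs by $T$.

A *cell* is a compact interval carrying a potential and an integrable majorant $m$, with $0\le V(t,y)\le m(t)e$. Its *mass* is $\mu=\int m$, assumed positive. Its *weight* is its length plus its mass.

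Take a finite or infinite sequence of cells with summable weights and masses $\mu_k$. Translate them in time so that they follow one another from $t=0$. Between the $k$-th cell and the next insert an interval $S_k$ of length $\sigma_k=\mu_k+\mu_{k+1}$, with the potential $H(0,1)\psi(|y|/\sigma_k)e$. The result is a potential on a bounded interval $[0,T]$, which we call a *string*. Optimality for a string always refers to the conditions $y(0)=y(T)=0$.

Let $t_0=0$, let $t_k$ be the midpoint of $S_k$, and let $t_N=T$ if there are only $N$ cells. We call $[t_{k-1},t_k]$ the *span* of the $k$-th cell.

**Definition 1.** Let $u\in Y$, $\sigma>0$, and $0\le c\le e$ with $c\ne0$. Choose $\kappa=\kappa(u)>0$ with $\psi(3|u|/\kappa)\le1/60$, and put $H=H(u,\kappa)$. The *slope cell* $(u,\sigma,c)$ is the interval $[0,3\sigma]$ with $m=H$ and

$$V(t,y)=\psi\Big(\frac{|y-tu|}{\kappa\sigma}\Big)\cdot\begin{cases}He&\text{on the outer thirds,}\\ c&\text{on the middle third.}\end{cases}$$

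For fixed $u$ its weight is proportional to $\sigma$.

**Lemma.** *Let $y$ be weakly optimal for a string. Then:*

$1^\circ$ *$y(t_k)=0$ for each $k$.*

$2^\circ$ *$\dot y=u$ a.e. on the middle third of each slope cell $(u,\sigma,c)$ of the string, provided that $c=e$ or that $y$ is optimal.*

Three propositions prepare the proof. The first is the usual chattering construction.

**Proposition 1.** *Let the trajectory $z$ be affine on $[\alpha,\beta]$. Let $\nu$ be a positive Borel measure on $Y$, with $|u|$ and $g$ integrable, such that $\nu(Y)=\beta-\alpha$ and $\int u\,d\nu=z(\beta)-z(\alpha)$. Then there are trajectories $z_n$, equal to $z$ outside $(\alpha,\beta)$ and converging uniformly to $z$, with $\int_\alpha^\beta g(\dot z_n)\,dt=\int g\,d\nu$.*

*Proof.* The measure $\nu$ is the distribution of a measurable function $v$ on $[\alpha,\beta)$. Extend $v$ periodically and put $\dot z_n(t)=v(\alpha+n(t-\alpha))$ on $[\alpha,\beta]$. Then $z_n$ meets $z$ at $n+1$ equidistant points, and $|z_n-z|=O(1/n)$. ∎

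We say that the piece $[\alpha,\beta]$ has been *charged* with $\nu$. By dominated convergence $\int V(t,z_n)\to\int V(t,z)$. Hence charging finitely many pieces of a competitor cannot produce a limiting cost $\ll I(y)$ when $y$ is weakly optimal.

In particular, let $\bar y$ be the chord of such a $y$ over $[\alpha,\beta]$. Charging it with the distribution of $\dot y$ shows that

$$\int_\alpha^\beta V(t,\bar y)\,dt\ll\int_\alpha^\beta V(t,y)\,dt\quad\text{is impossible.} \tag{1.2}$$

In the next two propositions $y$ is weakly optimal among trajectories with its end points. Further, $S$ is a subinterval of length $\sigma$, $y_0$ is affine with slope $u$, and we put $w=y-y_0$ and $r=|w|$.

**Proposition 2.** *Let $V(t,y)=\phi(|y-y_0(t)|)e$ on $S$, with $\phi$ continuous and strictly increasing. Then $r$ is convex on $S$. If moreover $r\le\rho$ on a subset of $S$ of measure at least $9\sigma/10$, then $r\le\rho$ on the central three fifths $S'$ of $S$, and*

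$$\int_\alpha^\beta|\dot w|^2dt\le\frac{20\rho}{\sigma}\big(r(\alpha)+r(\beta)\big)\qquad\text{for }[\alpha,\beta]\subset S'. \tag{1.3}$$

*Proof.* Let $\bar w$ be the chord of $w$ over $[\alpha,\beta]\subset S$. By (1.2),

$$r(t)\le|\bar w(t)|\quad\text{for some }t\in(\alpha,\beta). \tag{1.4}$$

If $r$ were not convex, it would lie strictly above its own chord on some $(\alpha,\beta)$. That chord majorizes $|\bar w|$, contrary to (1.4).

Thus $q=r^2$ is also convex. Let $\bar q$ be its chord and let $v$ be the slope of $\bar w$. Then

$$|\bar w(t)|^2=\bar q(t)-(t-\alpha)(\beta-t)|v|^2,\qquad \bar q(t)-q(t)\le\frac{(t-\alpha)(\beta-t)}{\beta-\alpha}\big(q'_-(\beta)-q'_+(\alpha)\big).$$

So (1.4) gives $(\beta-\alpha)|v|^2\le q'_-(\beta)-q'_+(\alpha)$. Sum this over finer and finer partitions. Since $q'_-\le q'_+$, Fatou's lemma yields

$$\int_\alpha^\beta|\dot w|^2dt\le q'_-(\beta)-q'_+(\alpha).$$

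Finally, $\{r\le\rho\}$ is an interval containing the central four fifths of $S$. Hence $|r'_\pm|\le10\rho/\sigma$ on $S'$, and (1.3) follows. ∎

**Proposition 3.** *Let $V(t,y)=H\psi(|y-y_0(t)|/\kappa\sigma)e$ on $S$, where $H=H(u,\kappa)$. If*

$$\int_S\psi(r/\kappa\sigma)\,dt\le\sigma/20, \tag{1.5}$$

*then $y=y_0$ at the midpoint of $S$.*

*Proof.* By scaling take $S=[0,1]$. Since $\psi(1)=1/2$, Proposition 2 applies with $\rho=\kappa$.

Suppose $r(1/2)>0$. On one of the intervals $[1/5,1/2]$, $[1/2,4/5]$ the convex function $r$ is monotone and positive. That interval is the union of its subintervals $\{\kappa4^{-i-1}<r\le\kappa4^{-i}\}$, $i\ge0$. For some $i$ the subinterval has length at least $2^{-i}/10$, because these numbers add up to only $1/5$.

Let $[\alpha,\beta]$ be its closure, and put $\delta=4^{-i}$ and $\eta=\delta/200$. Since $\psi(\delta/4)\ge\sqrt\delta/4$, and by (1.3),

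$$\int_\alpha^\beta\psi(r/\kappa)\,dt\ge\frac{\delta}{40}=5\eta,\qquad\int_\alpha^\beta|\dot w|^2dt\le40\kappa^2\delta.$$

The part of $[\alpha,\beta]$ where $|\dot w|>30\kappa$ therefore has measure less than $\delta/20$, while $\beta-\alpha\ge\delta/10$. So there is a set $D\subset[\alpha,\beta]$ of measure $3\eta$ on which $|\dot w|\le30\kappa$.

Let $z$ equal $y$ outside $(\alpha,\beta)$, equal $y_0$ on $[\alpha+\eta,\beta-\eta]$, and be affine on the two remaining intervals. Its slopes there differ from $u$ by at most $200\kappa$.

Charge the middle piece with the distribution of $\dot y$ on $[\alpha,\beta]\setminus D$, together with a mass $\eta$ at the point $u+v$, where

$$v=-\frac1\eta\int_{[\alpha,\beta]\setminus D}\dot w\,dt,\qquad|v|\le\frac{2\kappa\delta+90\kappa\eta}{\eta}=490\kappa.$$

This measure has the mass and first moment required in Proposition 1.

We have removed velocities for a time $3\eta$ and introduced others for a time $3\eta$, all within $500\kappa$ of $u$. Let $M$ be the maximum in (1.1). The change of cost is

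$$\le(6\eta M+2\eta H-5\eta H)e=3\eta(2M-H)e\ll0,$$

which contradicts weak optimality. ∎

*Proof of the lemma.* Call $S_k$ good if $\int_{S_k}\psi(|y|/\sigma_k)\le\sigma_k/20$. Then $y(t_k)=0$ by Proposition 3, so $1^\circ$ follows if every $S_k$ is good.

Otherwise take a maximal run $S_i,\dots,S_l$ of intervals which are not good, where $l=\infty$ is allowed. Put $\alpha=t_{i-1}$ and $\beta=t_{l+1}$, or $\beta=T$ if $l=\infty$. Then $y(\alpha)=y(\beta)=0$. As $H(0,1)>20$,

$$\int_\alpha^\beta V(t,0)\,dt\le\sum_{k=i}^{l+1}\mu_ke\le\sum_{k=i}^{l}\sigma_ke\ll\int_\alpha^\beta V(t,y)\,dt,$$

contrary to (1.2).

Consider now a slope cell, in its own time variable. Over its span $\int V(t,0)\,dt\le\sigma He/20$. By $1^\circ$ and (1.2), inequality (1.5) holds on both outer thirds, with $y_0(t)=tu$. Hence $y=y_0$ at $\sigma/2$ and $5\sigma/2$.

Apply (1.2) between these two points, where the chord $y_0$ has zero potential. It gives $y=y_0$ on $[\sigma/2,\sigma]$ and $[2\sigma,5\sigma/2]$, and also on $[\sigma,2\sigma]$ if $c=e$.

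Finally, let $y$ be optimal and different from $y_0$ on $[\sigma,2\sigma]$. Its potential there is $\gamma c$ with $\gamma>0$. Charge the chord with the distribution of $\dot y$. This gives trajectories with $I(z_n)-I(y)=(\gamma_n-\gamma)c$ and $\gamma_n\to0$, which contradicts optimality. ∎

## 2. An existence theorem for control systems

On a compact interval $J$ consider

$$\dot y=f(t,y,u),\qquad u\in U(t,y),\qquad I(y,u)=\int_JL(t,y,u)\,dt. \tag{2.1}$$

The controls lie in a Euclidean space. The maps $f$ and $L$, with values in $Y$ and $X$, are measurable in $t$ and continuous in $(y,u)$, and $U$ has a closed graph.

A *solution* is a pair $(y,u)$ satisfying (2.1) a.e., with $y$ absolutely continuous, $u$ measurable and $L(t,y,u)$ integrable. As in [12], we consider *closed* classes: such a class contains every solution whose $y$ is a uniform limit of the $y$'s of its elements.

Let $\preceq$ be defined by any $\lambda_1,\dots,\lambda_p$. Identify the convex cone $K=\{x:0\preceq x\}$ with $K\times\{0\}\subset X\times Y$, and put

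$$P(t,y)=\{(L(t,y,u),f(t,y,u)):u\in U(t,y)\}.$$

**Theorem 1.** *Suppose that for $t\in J$ and $|y|\le M$ there are sets $Q(t,y)$, with $P\subset Q\subset P+K$, such that:*

(i) *$P(t,y)+K$ is convex;*

(ii) *$Q(t,\cdot)$ has a closed graph for each $t$;*

(iii) *there are $\varepsilon>0$ and integrable functions $\varphi_N$, $N=1,2,\dots$, with*

$$\varepsilon\|x\|+N|v|\le\lambda_1x+\varphi_N(t)\qquad\text{for }(x,v)\in Q(t,y). \tag{2.2}$$

*Then every nonempty closed class $\Omega$ of solutions with $|y(t)|\le M$ contains an $\omega^*$ such that $I(\omega^*)\preceq I(\omega)$ for all $\omega\in\Omega$. If $\preceq$ is a refinement, $\omega^*$ is optimal.*

*Proof.* By (2.2), the sets $\operatorname{cl}I(\Omega)\cap\{\lambda_1\le\text{const}\}$ are compact. Minimizing $\lambda_1,\dots,\lambda_p$ in turn, we find a $\preceq$-least point $x^*$ of $\operatorname{cl}I(\Omega)$. Take $(y_k,u_k)\in\Omega$ with costs tending to $x^*$, and put $w_k=(L(t,y_k,u_k),\dot y_k)$.

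By (2.2), the $w_k$ are bounded in $L^1$ and the $\dot y_k$ are uniformly integrable. We may thus assume that $y_k\to y$ uniformly and $\dot y_k\to\dot y$ weakly in $L^1$.

Komlós' theorem [10] states that a sequence bounded in $L^1$ has a subsequence whose arithmetic means converge a.e. to an integrable function. So we may also assume that the means of the $w_k$ converge a.e. By uniform integrability the limit has the form $(\xi,\dot y)$.

For each functional $\zeta$ of norm at most $\varepsilon$, (2.2) and Fatou's lemma give $(\lambda_1-\zeta)(x^*-\int\xi)\ge0$. Hence $\varepsilon\|x^*-\int\xi\|\le\lambda_1(x^*-\int\xi)$, and therefore

$$\int_J\xi\,dt\preceq x^*. \tag{2.3}$$

Fix $t$ at which the means converge, all $\varphi_N$ are finite, and $w_k(t)\in Q(t,y_k(t))$ for all $k$. By Carathéodory's theorem, $(\xi(t),\dot y(t))$ is a limit of convex combinations $\sum_i\theta_{ij}w_{ij}$ with a fixed number of terms, where $w_{ij}\in\{w_k(t):k\ge j\}$.

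By (2.2) each term is bounded. So along a subsequence $\theta_{ij}\to\theta_i$ and $\theta_{ij}w_{ij}\to(x_i,v_i)$. If $\theta_i>0$, then $(x_i,v_i)/\theta_i\in Q(t,y(t))$ by (ii). If $\theta_i=0$, then $\varepsilon\|x_i\|+N|v_i|\le\lambda_1x_i$ for all $N$, so that $(x_i,v_i)\in K$. Now (i) yields

$$(\xi(t),\dot y(t))\in P(t,y(t))+K\quad\text{a.e.}$$

Consider the set of $(t,u)$ with $u\in U(t,y(t))$, $f(t,y(t),u)=\dot y(t)$ and $L(t,y(t),u)\preceq\xi(t)$. It is Lebesgue $\otimes$ Borel measurable, and almost all of its sections are nonempty. Such a set has a measurable selection $u$, by the von Neumann–Aumann theorem [5, Theorem III.22].

Since $\varepsilon\|L(t,y,u)\|\le\lambda_1\xi+\varphi_1$, the pair $\omega^*=(y,u)$ is a solution. Hence it belongs to $\Omega$.

Integration preserves $\preceq$. Indeed, either the integrals of the first components differ, or those components agree a.e. and one passes to the second, and so on. Thus $I(\omega^*)\preceq x^*$ by (2.3). The last assertion follows from the definition of a refinement. ∎

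**Remark 1.** Take $p=1$, $\lambda_1$ positive on $C\setminus\{0\}$, and $Q=P+C$. This recovers Theorem 3 of [12] for a fixed interval. In general $\lambda_1$ may vanish on a face of $C$, and $P+C$ need not be convex.

## 3. Converse theorems: the Lagrange problem

We return to (0.1), with an arbitrary continuous $g$. Subtracting a constant, we assume $g(0)=0$. A *gap at $u$* is a vector

$$j=\theta g(u')+(1-\theta)g(u'')-g(u),\qquad u=\theta u'+(1-\theta)u'',\quad0\le\theta\le1.$$

An affine piece of slope $u$ and length $\sigma$ can be charged so that $\int g(\dot y)$ changes by $sj$, for any $s\in[0,\sigma]$.

Let $G$ be the cone of finite nonnegative combinations of gaps. Olech's convexity hypothesis is $G\subset C$.

Let $\Lambda$ be the set of functionals $\lambda$ which are nonnegative on $C$, satisfy $\lambda e=1$, and make $\lambda g$ convex. It is compact and convex, possibly empty, and $|\lambda x|\le\|x\|$ for $\lambda\in\Lambda$.

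**Theorem 2.** *For a continuous $g:Y\to X$ the following are equivalent.*

(a) *For every potential there is an optimal trajectory in the class $y(0)=y(1)=0$.*

(b) *For every potential there is an optimal trajectory in each nonempty closed class on which $y(0)$ is bounded.*

(c) *There is a refinement such that $0\preceq j$ for every gap $j$ and $\lambda_1$ satisfies (0.2).*

(d) *$G\cap(-C)=\{0\}$, and some $\lambda\in\Lambda$ satisfies (0.2).*

**Theorem 3.** *For a continuous $g$, the class $y(0)=y(1)=0$ contains a weakly optimal trajectory for every potential if and only if some $\lambda\in\Lambda$ satisfies (0.2).*

The proofs rest on two propositions. The first says that, once enough slopes are prescribed, a small variation is judged by the functionals of $\Lambda$ alone. Losses in other directions can be made good by oscillating.

**Proposition 4.** *There are a sequence of slope cells with summable weights, and a positive function $\Theta$, with the following property. Let $y$ be weakly optimal for a string containing these cells. Let the trajectory $z$ agree with $y$ on these cells and at $0$ and $T$. Then there are no $\Gamma>0$ and $\tau\in(0,\Theta(\Gamma)]$ such that*

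$$\|I(y)-I(z)\|\le\Gamma\tau,\qquad\lambda\big(I(y)-I(z)\big)\ge\tau\quad\text{for all }\lambda\in\Lambda. \tag{3.1}$$

*Proof.* Choose gaps $j_i$, at points $u_i$, forming a dense sequence in the set of all gaps. Take the slope cells $(u_i,\sigma_i,e)$, with $\sigma_i$ so small that the weights are summable. Put

$$O=\Big\{\sum s_ij_i:\ 0\le s_i\le\sigma_i,\ \text{finitely many }s_i\ne0\Big\}+\operatorname{int}C.$$

By the lemma, $z$ has slope $u_i$ on the middle third of the $i$-th cell. Charging finitely many of these thirds shows that $I(y)-I(z)\notin O$.

The open convex sets $\tau^{-1}O$ increase as $\tau$ decreases to $0$, and their union is a convex cone $O'$. If $x\notin O'$, some $\lambda\ne0$ is nonnegative on $O'$ and has $\lambda x\le0$. It is then nonnegative on $C$ and on all gaps, so a positive multiple of it belongs to $\Lambda$.

Consequently the compact set

$$\{x:\|x\|\le\Gamma,\ \lambda x\ge1\text{ for all }\lambda\in\Lambda\}$$

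lies in $O'$. It therefore lies in $\tau^{-1}O$ for all $\tau$ up to some $\Theta(\Gamma)>0$, and this excludes (3.1). ∎

A string containing these cells will be called *complete*. By the *energy* of $y$ on an interval we mean the integral of $\|g(\dot y)\|$ over it.

**Proposition 5.** *Suppose that $\Lambda\ne\emptyset$ and that no $\lambda\in\Lambda$ satisfies (0.2). For each $\varepsilon>0$ there is a cell, of weight $W\le\varepsilon$, with the following property. Wherever it occurs as a further cell of a complete string, every weakly optimal trajectory has energy at least $W/\varepsilon$ on its span.*

*Proof.* Put $h=\max_{\lambda\in\Lambda}\lambda g$ and $a=\max_{|v|\le1}\|g(v)\|$. Then $h$ is convex and $h(0)=0$. By convexity, $\lambda g(u)\ge-a|u|$ for $\lambda\in\Lambda$.

Let $\lambda_0$ be in the relative interior of $\Lambda$. There is an $\eta\in(0,1)$ such that for each $\lambda\in\Lambda$ we can write $\lambda_0=\eta\lambda+(1-\eta)\lambda'$ with $\lambda'\in\Lambda$. Hence $\lambda_0g(u)\ge\eta h(u)-a|u|$. Since $\lambda_0$ violates (0.2), at least one of the following holds:

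(A) $\|g(u)\|/(1+|u|+h^+(u))$ is unbounded;

(B) $h(u)/|u|$ does not tend to $+\infty$.

In both cases the potential of our cell will be a scalar multiple of $e$, and we treat it as a scalar. Let $y$ be weakly optimal. By the lemma it vanishes at both ends of the span. Jensen's inequality and (1.2) then give, over the span,

$$\int\lambda g(\dot y)\,dt\ge0\quad(\lambda\in\Lambda),\qquad0\le\int V(t,y)\,dt\le\mu, \tag{3.2}$$

where $\mu$ is the mass of the cell.

**Case (A).** Choose $u$ such that

$$R=40\big(1+(1+a)|u|+h^+(u)\big)\le\varepsilon\|g(u)\|/8.$$

Choose $\delta>0$ so that $\|g(v)\|\ge\|g(u)\|/2$ for $|v-u|\le\delta$. Put $\Gamma=2\|g(u)\|+2R$. Take $0<\tau\le\Theta(\Gamma)$ with $2R\tau\le\varepsilon$, and let $\rho=\delta\tau/20$.

The cell is $[0,\tau+\tau|u|]$, with potential $R\psi(|y-tu|/\rho)$ on $[0,\tau]$ and zero afterwards. Its mass is $R\tau$, and $W\le2R\tau$. It suffices to show that the energy on the span is at least $\tau\|g(u)\|/4$. Suppose it is smaller.

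If $|y-tu|\le\rho$ on nine tenths of $[0,\tau]$, then (1.3) gives $\int_{\tau/5}^{4\tau/5}|\dot y-u|^2\le\delta^2\tau/10$. Hence $|\dot y-u|\le\delta$ on a set of measure at least $\tau/2$, contrary to the supposed energy bound. So $|y-tu|>\rho$ on more than a tenth of $[0,\tau]$, and the potential of $y$ is at least $R\tau/20$.

Let $z=tu$ on $[0,\tau]$, and let $z$ then return to $0$ at unit speed. Put $z=0$ on the rest of the span and $z=y$ outside it. On the span $z$ has zero potential. By (3.2),

$$\lambda\big(I(y)-I(z)\big)\ge R\tau/20-\tau\big(h(u)+a|u|\big)\ge\tau\qquad(\lambda\in\Lambda),$$

and $\|I(y)-I(z)\|\le\Gamma\tau$. This contradicts Proposition 4.

**Case (B).** Here we force a trajectory of small energy to follow a Cantor staircase.

There are $b\ge0$ and points $u_n$ with $|u_n|\to\infty$, $h(u_n)\le b|u_n|$ and $u_n/|u_n|\to v$. By convexity $h(sv)\le bs$ for all $s>0$. So for $\lambda\in\Lambda$ the function $F_\lambda(s)=\lambda g(sv)/s$ is nondecreasing and at most $b$. It converges as $s\to\infty$, and the convergence is uniform on $\Lambda$ because $F_\lambda$ is linear in $\lambda$.

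*The constants.* Put

$$\delta_1=4(1+a+b),\qquad\delta_{k+1}=2^{-k-5}\delta_k,\qquad A=(4+4\delta_1)/\varepsilon.$$

Note that $\sum_{i\ge k}\delta_i\le2\delta_k$. Choose $s_1\ge1$ and $s_{k+1}\ge3s_k$ so that

$$F_\lambda(s)-F_\lambda(s_k/3)\le\delta_{k+2}\qquad(s>0,\ \lambda\in\Lambda,\ k\ge1). \tag{3.3}$$

Define

$$\Gamma_0=A+\frac{\|g(s_1v)\|}{s_1}+a+4\delta_1,\qquad\Gamma_k=\frac1{\delta_{k+2}}\Big(2^{k+2}A+\frac{\|g(s_{k+1}v)\|}{s_{k+1}}+a+4\delta_k\Big).$$

Choose $\tau_k>0$ so that each $\tau_k/\tau_{k+1}$ is an integer and

$$A\tau_1\le1,\qquad\tau_1\le\Theta(\Gamma_0),\qquad\delta_{k+2}\tau_k\le\Theta(\Gamma_k).$$

Finally take $0<\rho_k\le\tau_k/4s_k$ so small that

$$2\rho_k(a+\delta_ks_k)\le\delta_{k+2}\tau_k,\qquad\|\ell g(d/\ell)-\ell g(\tau_kv/\ell)\|\le\delta_{k+2}\tau_k \tag{3.4}$$

whenever $|d-\tau_kv|\le2\rho_k$ and $\tau_k/s_k\le\ell\le3\tau_k/s_k$.

*The cell.* A *step* of rank $k$ and level $x\in Y$ consists of three consecutive intervals of length $\tau_k/s_k$: a gate, a ramp and a second gate. Its *profile* equals $x$ on the first gate, has slope $s_kv$ on the ramp, and equals $x+\tau_kv$ on the second gate. We call $\tau_k$ its height.

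Inside the ramp place, in order and without overlapping, $\tau_k/\tau_{k+1}$ steps of rank $k+1$, with levels $x,\ x+\tau_{k+1}v,\dots$. There is room for them since $s_{k+1}\ge3s_k$.

The cell consists of one step of rank 1 and level $0$, subdivided in this way indefinitely, followed by an interval of length $\tau_1$. On a gate of rank $k$, where the profile has the value $x'$, the potential is

$$\delta_ks_k\min(1,|y-x'|/\rho_k).$$

Off the gates it is zero. Within a step of rank $i\le k$, the gates of ranks $\ge k$ have total mass at most $4\delta_k\tau_i$. Hence $W\le(4+4\delta_1)\tau_1=\varepsilon A\tau_1\le\varepsilon$.

Suppose that the energy of $y$ on the span is less than $A\tau_1$. Call a step of rank $k$ *passed* if $y$ comes within $\rho_k$ of the profile somewhere in the outer half of each of its two gates (the half farther from the ramp). On a step which is not passed, $y$ has potential at least $\delta_k\tau_k/2$.

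*The first step is passed.* Otherwise let $z$ follow its profile and then return to $0$ at unit speed. Put $z=0$ on the rest of the span and $z=y$ outside it. By (3.2),

$$\lambda\big(I(y)-I(z)\big)\ge\tau_1(\delta_1/2-4\delta_2-a-b)\ge\tau_1,\qquad\|I(y)-I(z)\|\le\Gamma_0\tau_1.$$

This contradicts Proposition 4.

*If a step of rank $k$ is passed and has energy at most $2^{k+2}A\tau_k$, then all but a fraction $2^{-k-2}$ of its steps of rank $k+1$ are passed.* Suppose not. Let $\alpha,\beta$ be times in the outer halves of its gates at which $y$ is within $\rho_k$ of the profile. On $[\alpha,\beta]$ the potential of $y$ is at least $2^{-k-3}\delta_{k+1}\tau_k=8\delta_{k+2}\tau_k$. Jensen's inequality and (3.4) give

$$\int_\alpha^\beta\lambda g(\dot y)\,dt\ge\tau_kF_\lambda(s_k/3)-\delta_{k+2}\tau_k.$$

Let $z=y$ outside $(\alpha,\beta)$. On $[\alpha+\rho_k,\beta-\rho_k]$ let $z$ be the continuous function which follows the profiles of rank $k+1$ and is constant between and beyond them. On the two remaining intervals let $z$ be affine; its speed there is at most 1.

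By (3.4), these two intervals contribute at most $\delta_{k+2}\tau_k$ to $\lambda I(z)$. The middle part contributes at most $\tau_kF_\lambda(s_{k+1})+4\delta_{k+2}\tau_k$. With (3.3) we obtain

$$\lambda\big(I(y)-I(z)\big)\ge(8-1-1-4-1)\delta_{k+2}\tau_k=\delta_{k+2}\tau_k\qquad(\lambda\in\Lambda).$$

Adding the energies of $y$ and $z$ and the mass of the step gives $\|I(y)-I(z)\|\le\Gamma_k\delta_{k+2}\tau_k$. This again contradicts Proposition 4.

*Conclusion.* Let $D_k$ be the total height of the passed steps of rank $k$, so that $D_1=\tau_1$. The steps of rank $k$ with energy above $2^{k+2}A\tau_k$ have total height at most $2^{-k-2}\tau_1$. Therefore $D_{k+1}\ge D_k-2^{-k-1}\tau_1$, and $D_k\ge\tau_1/2$ for all $k$.

On a passed step $\int|\dot y|\ge\tau_k-2\rho_k\ge\tau_k/2$. So $\int|\dot y|\ge\tau_1/4$ over the union of the steps of rank $k$. That union has measure $3\tau_1/s_k\to0$, which contradicts the integrability of $\dot y$. ∎

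*Proof of Theorem 3.* We first treat sufficiency, for both theorems. Let $\preceq$ be given by any $\lambda_1,\dots,\lambda_p$ such that $0\preceq j$ for all gaps and $\lambda_1$ satisfies (0.2). The sets

$$Q(t,y)=P(t,y)=\{(g(u)+V(t,y),u):u\in Y\}$$

satisfy the hypotheses of Theorem 1, and (2.2) holds uniformly in $y$.

Let $\Omega$ be as in (b), and fix $y_0\in\Omega$. By (2.2), the elements with $\lambda_1I(y)\le\lambda_1I(y_0)$ obey a common bound $|y(t)|\le M$. Apply Theorem 1 to the closed subclass defined by this bound. It gives an element of $\preceq$-least cost in the whole of $\Omega$. For $p=1$ and $\lambda_1\in\Lambda$, this element is weakly optimal.

Conversely, suppose that no $\lambda\in\Lambda$ satisfies (0.2). If $\Lambda$ is empty, (3.1) holds with $z=y$, so a complete string has no weakly optimal trajectory.

Otherwise, for each $n\ge1$ take the cell of Proposition 5 with $\varepsilon=2^{-n}$. Let $W_n$ be its weight, and make $\lceil2^{-n}/W_n\rceil$ copies of it. They have total weight at most $2^{1-n}$. Arrange all these copies and the cells of Proposition 4 in one string. A weakly optimal trajectory would have total energy at least 1 on the spans of the $n$-th group, for every $n$. Thus $g(\dot y)$ would not be integrable. ∎

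*Proof of Theorem 2.* The first part of the preceding proof shows that (c) implies (b). Clearly (b) implies (a).

Assume (a). Theorem 3 gives the second half of (d). Suppose the first half fails. Then

$$\sum_{i=1}^N\sigma_ij_i=-c,\qquad c\in C\setminus\{0\},$$

where $\sigma_i>0$ and $j_i$ is a gap at $u_i$. After scaling, $c\le e$.

Form the string of the slope cells $(u_i,\sigma_i,c)$, and let $y$ be optimal for it. By the lemma, $y$ has slope $u_i$ on the $i$-th middle third. Charge these thirds so that $\int g(\dot y)$ changes by exactly $-c$. On them the potential is a scalar multiple of $c$. So the resulting trajectories satisfy $I(z_n)-I(y)=(\gamma_n-1)c$ with $\gamma_n\to0$, contrary to optimality. Hence (a) implies (d).

Assume (d). We use the standard lexicographic separation of a cone (cf. [9]). The convex cone $B=G+C$ meets $-C$ only in $0$. Let $\lambda_1\in\Lambda$ satisfy (0.2); it is nonnegative on $B$.

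Having chosen $\lambda_1,\dots,\lambda_i$, let $B_i$ be the part of $B$ where they all vanish. If $B_i$ is not a linear subspace, choose $\lambda_{i+1}$ nonnegative and not identically zero on $B_i$. The dimension drops at each stage, so some $B_p$ is a subspace.

By construction $0\preceq x$ for all $x\in B$. If $c\in C\cap B_p$, then $-c\in B$, and so $c=0$. Thus $\preceq$ is a refinement, and (c) holds. ∎

**Remark 1.** For $X=\mathbb R$, Theorem 2 says that Tonelli's two conditions, convexity and superlinear growth, are necessary for existence under all potentials. This does not conflict with theorems such as those of [7], which restrict the lower order term.

**Remark 2.** When $G\cap(-C)\ne\{0\}$, the potential constructed above is bounded, piecewise continuous in $t$, and Hölder continuous in $y$. The potentials used for (0.2) are in general only integrably bounded. We do not assert that (0.2) is necessary for smaller classes of potentials.

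**Remark 3.** Olech's hypothesis characterizes a stronger property. *Under (c), the inclusion $G\subset C$ holds if and only if, for every potential and every trajectory $z$, the class with the end points of $z$ contains an optimal $y$ with $I(y)\le I(z)$.*

Indeed, let $G\subset C$. For each $\lambda$ nonnegative on $C$, the integral $\int\lambda g(\dot y)$ is the supremum of its values on inscribed polygons. It is therefore lower semicontinuous under uniform convergence. So the subclass $I(y)\le I(z)$ is closed, and (b) applies to it.

Conversely, let $j\notin C$ be a gap at $u$. Take the end points $0,u$ and $V=\min(1,|y-tu|)e$. By (1.2), only $y_0(t)=tu$ can be optimal. Charging $y_0$ gives trajectories with $I(z_n)-I(y_0)\to j$. Since $C$ is closed, $I(y_0)\le I(z_n)$ fails for large $n$.

**Example.** Let $Y=\mathbb R$ and $X=\mathbb R^2$, ordered componentwise. Consider

$$g_1=\big(u^4,(u^2-1)^2\big),\qquad g_2=\big(u^4,(u^2-1)^2+u^6\big),\qquad g_3=\big(((u^2-1)^+)^2,(u^2-1)^2\big).$$

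In each case a combination with positive weight on the second component has negative second derivative at $0$. So $\Lambda$ consists of a single multiple of the first coordinate.

The first component of $g_1$ is strictly convex and satisfies (0.2). Hence (c) holds for the usual lexicographic order, and optimal solutions always exist.

The function $g_2$ is convex in the same lexicographic order, and both its components are nonnegative and superlinear. But the second half of (0.2) fails. Hence for some potential every trajectory with $y(0)=y(1)=0$ can be strictly improved in both criteria at once.

For $g_3$, condition (0.2) holds, while $u'=1$, $u''=-1$, $\theta=1/2$ give the gap $(0,-1)$. Weakly optimal solutions therefore always exist, and for some bounded potential none of them is optimal.
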